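\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,bm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{restatedinner}{Theorem}
\newenvironment{restated}[1]
  {\renewcommand\therestatedinner{#1}\restatedinner}{\endrestatedinner}

\newcommand{\TT}{\mathbb{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bu}{\bm{u}}
\newcommand{\un}{\bm{u}_{\mathcal{N}}}
\newcommand{\be}{\bm{e}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bJ}{\bm{J}}
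\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\enorm}[1]{|\mkern-2mu|\mkern-2mu|#1|\mkern-2mu|\mkern-2mu|}

\title{Expanding One Square: A Short Proof of the Spectral-Refiner\\
Error Bound for Navier-Stokes Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural operators for the Navier-Stokes Equations (NSE) can be fine-tuned by minimizing a negative Sobolev norm of the residual. The main theorem of Cao, Brarda, Li, and Xi supports this loss by comparing it with the true error from both sides. However, their proof relies on five lemmas and an assumed G\aa rding inequality, and the classical energy method does not give their coefficient $1$ on the initial error. In this paper, we obtain both bounds from the triangle inequality, after expanding one square for the heat operator and factoring a difference of squares for the convection. This argument needs no skew-symmetry, linearization, G\aa rding inequality, or Gr\"onwall lemma. It applies to every two-dimensional weak solution and has explicit constants. Two examples show that the printed theorem needs two qualifications: the efficiency constant must depend on a bound for the approximation, and the coefficient $1$ requires a bound on the time step. A short supplement treats steps of any length.
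\end{abstract}

\section{Introduction}
Residual minimization lets a neural operator improve its prediction without reference data. In this paper, we study the estimate that justifies this practice for the periodic two-dimensional Navier-Stokes Equations (NSE), namely Theorem~3.1 of \citet{cao}. It says that the $L^2(H^{-1})$-norm of the residual is \emph{efficient} (bounded by the error) and \emph{reliable} (a bound for the error).

\paragraph{The energy method and its cost.}
The usual proof of reliability follows the uniqueness argument of \citet{lionsprodi}. One tests the error equation with the error, cancels part of the convection by skew-symmetry, estimates the rest by interpolation and Young's inequality, and applies Gr\"onwall's lemma. The closest result of this kind for the dual norm is \citet[Proposition~2.10]{lemoine}. \citet{cao} assume a G\aa rding inequality in place of the last two steps. Either way, the gradient of the error comes multiplied by the viscosity $\nu$. Removing that factor puts $\nu^{-1}$ in front of the initial error, where the theorem claims $1$.

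\paragraph{Convection as a perturbation.}
We write the residual as the heat operator applied to the error, plus a convective remainder. The heat part is computed exactly by the inf-sup identity of \citet[Theorem~2.1]{esv}. Of the remainder we use only its size, in the spirit of \citet{fujitakato} and \citet[Lemma~4.3]{verfurth}. Our one addition concerns the time derivative of the error, which appears in the identity but not in the energy inequality. This term pays for replacing $\nu^{-1}$ by the length of the time step, so the linear estimate leaves room to absorb the convection. Appendix~\ref{app:literature} gives a fuller comparison.

\paragraph{Main contributions.}
\begin{itemize}[itemsep=0pt,leftmargin=1em]
\item \textbf{A short proof.} Both bounds follow from two elementary lemmas and the triangle inequality.
\item \textbf{Fewer hypotheses.} The G\aa rding assumption and the extra regularity of the solution are removed. The coefficient $1$ and a reliability constant depending on $\nu$ alone are kept.
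\item \textbf{The range of validity.} We show that the two qualifications in our statement are unavoidable, and we prove what remains true on arbitrary steps.
\end{itemize}

\section{Residual Estimation for Navier-Stokes Equations}
We first fix the functional setting, and then recall the statement to be proved.

\subsection{Spaces and the error equation}
Let $\TT^2$ be the unit torus. Let $\HH\subset\bm L^2(\TT^2)$ and $\V\subset\bm H^1(\TT^2)$ be the subspaces of divergence-free, mean-zero fields, with norms $\|\bv\|:=\|\bv\|_{L^2}$ and $\|\bv\|_\V:=\|\nabla\bv\|$. This is the setting of the proofs in \citet[Appendix~E]{cao}, which test with divergence-free fields and apply Poincar\'e's inequality to the error. For the full $H^1$-norm, see Remark~\ref{rem:norm}.

The interval $\T=(a,b)$, of length $\tau$, stands for either the whole horizon or one step $(t_m,t_{m+1})$. Put $Q:=\T\times\TT^2$ and
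\[
\|\bg\|_*:=\|\bg\|_{L^2(\T;\V')},\qquad
\enorm{\bv}^2:=\|\bv\|_{L^\infty(\T;\HH)}^2+\|\bv\|_{L^2(\T;\V)}^2,\qquad
\|\bv\|_\W^2:=\|\bv\|_{L^2(\T;\V)}^2+\|\partial_t\bv\|_*^2 .
\]
Let $\W$ be the space on which the last norm is finite, and let $L:=\partial_t-\nu\Delta$ with $\nu>0$. A weak solution $\bu\in\W$ and the residual $R$ of an approximation $\un\in\W$ are defined, in $L^2(\T;\V')$, by
\begin{equation}\label{eq:nse}
L\bu+(\bu\cdot\nabla)\bu=\bm f,\qquad R:=\bm f-L\un-(\un\cdot\nabla)\un .
\end{equation}
Hence the error $\be:=\bu-\un$ satisfies
\begin{equation}\label{eq:error}
R=L\be+\bJ,\qquad\text{where }\ \bJ:=(\bu\cdot\nabla)\bu-(\un\cdot\nabla)\un .
\end{equation}

\subsection{The estimate behind Spectral-Refiner}
For sufficiently regular $\bu$, \citet[(3.4) and (3.5)]{cao} assert
\begin{align}
&\text{(Efficiency)} && \|R\|_*^2\le C_{\rm eff}\,\|\be\|_\W^2, \label{eq:eff}\\
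&\text{(Reliability)} && \enorm{\be}^2\le\|\be(a)\|_\V^2+C_{\rm rel}\,\|R\|_*^2. \label{eq:rel}
\end{align}
Estimate \eqref{eq:rel} is stated on one time step, with $C_{\rm rel}=C_{\rm rel}(\nu)$, under two hypotheses. The first is closeness: $\|\bJ\|_{\V'}\le\gamma\|\nabla\be\|$, with $\gamma$ below a fixed, unspecified constant.\footnote{They give no formula for $\bJ$. Their Remark~E.7 applies the hypothesis to $(\be\cdot\nabla)\un$, which differs from our $\bJ$ by $(\bu\cdot\nabla)\be$. By \eqref{eq:parts} and \eqref{eq:lady}, that reading changes $\gamma$ in \eqref{eq:gamma} by at most $\|\bu\|_{L^4(Q)}$.} The second is the G\aa rding inequality
\begin{equation}\label{eq:garding}
\langle L\bv+(\bu\cdot\nabla)\bv,\bv\rangle+\beta\|\bv\|^2\ge\tfrac{\mathrm d}{\mathrm dt}\|\bv\|^2+\alpha\|\nabla\bv\|^2,\qquad \beta>0,\quad\alpha-\beta\ge\nu,
\end{equation}
which they apply to $\bv=\be$. We drop the second hypothesis and weaken the first: $\gamma\ge0$ is called \emph{admissible} if
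\begin{equation}\label{eq:gamma}
\|\bJ\|_*\le\gamma\,\enorm{\be}.
\end{equation}

\section{A Direct Approach to the A Posteriori Error Bound}
All constants are expressed through
\[
\sigma:=\Bigl(\tau+\frac1{4\pi^2}\Bigr)^{1/2},\qquad \mu:=\Bigl(\frac1\nu+\frac1{\nu^2}\Bigr)^{1/2}.
\]

\subsection{Error estimation by the triangle inequality}
\begin{theorem}[\emph{A posteriori} error bound, short version]\label{thm:main}
Let $\bu$ be any weak solution, let $\un\in\W$, and let $\gamma$ be admissible. Then \eqref{eq:eff} holds with $C_{\rm eff}=\bigl(1+\nu+\gamma\sqrt{2+1/\tau}\,\bigr)^2$. If $\gamma\le1/(5\mu)$ and $\tau\le1/2$, then \eqref{eq:rel} holds with $C_{\rm rel}=9\mu^2$. Moreover, each of the following is admissible whenever it is finite, and the last two are always finite:
\begin{equation}\label{eq:choices}
\gamma_1:=\|\bu+\un\|_{L^2(\T;L^\infty)},\qquad
\gamma_2:=\|\bu+\un\|_{L^4(Q)},\qquad
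\gamma_3:=2\|\bu\|_{L^4(Q)}+\|\be\|_{L^\infty(\T;\HH)}.
\end{equation}
\end{theorem}

The complete proof is in Appendix~\ref{app:main}. By \eqref{eq:error}, the numbers $\|R\|_*$ and $\|L\be\|_*$ differ by at most $\gamma\enorm{\be}$. One direction of this comparison gives efficiency. The other gives reliability, because expanding $\|L\be\|_*^2$ shows that $\enorm{\be}\le\sigma\|\be(a)\|_\V+\mu\|L\be\|_*$.

\paragraph{Interpretation of the hypotheses.}
There are two ways to meet the condition for \eqref{eq:rel}. If $\un$ is close to $\bu$ in the sense of \citet{cao}, with threshold $1/(5\mu)$, then every step $\tau\le1/2$ is allowed. If no closeness is assumed, then $\gamma_2\to0$ as the step shrinks, so \eqref{eq:rel} holds for \emph{every} pair $\bu,\un$ on all sufficiently short steps. Quantitatively, if $\|\bu(t)\|_\V$ and $\|\un(t)\|_\V$ are at most $M$, a bound that their efficiency proof uses, then $\gamma_2\le2M\tau^{1/4}$. For \eqref{eq:eff}, the choice $\gamma_3$ shows that a bound on $\|\un\|_{L^\infty(\T;\HH)}$ is already enough.

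\subsection{Long steps and distant approximations}
The following supplement is not used in the proof of Theorem~\ref{thm:main}. It covers an arbitrary closeness constant with no other bound on $\un$, as well as steps of any length.

\begin{proposition}[Bounds without a small closeness constant]\label{prop:more}
Let $\bu$ be any weak solution, let $\un\in\W$, and put $\kappa:=\|\bu\|_{L^4(Q)}$.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0pt]
\item For any admissible $\gamma$, \eqref{eq:rel} holds with $C_{\rm rel}=8\mu^2$ on every step so short that $\tau\le1/12$, $\kappa\le1/(2\mu)$, and $\sqrt\tau\,(\gamma+\kappa)\le\nu/8$.
\item On any interval, $\enorm{\be}^2\le K\bigl(\|\be(a)\|^2+\|R\|_*^2\bigr)$, where $K$ depends only on $\nu$ and $\kappa$.
\item On any interval where $\langle\bJ,\be\rangle\ge0$ almost everywhere, we have for all $t\in[a,b]$
\[
\|\be(t)\|^2+\nu\int_a^t\|\be\|_\V^2\dd s\le\|\be(a)\|^2+\frac1\nu\int_a^t\|R\|_{\V'}^2\dd s .
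\]
\end{enumerate}
\end{proposition}

Part (ii) is the classical stability estimate. In part (iii), the sign condition is equivalent to the inequality for which \citet{cao} invoke \eqref{eq:garding}, and the conclusion is the $\nu$-weighted estimate at which their proof ends.

\section{Illustrative Examples}\label{sec:examples}
Read literally, the printed theorem places no bound on the step in \eqref{eq:rel}, and allows any $\un$ in \eqref{eq:eff} with a constant independent of $\un$. Both readings are false. In the two examples, $\bm f=\bm 0$ and $\T=(0,\tau)$.

\subsection{Decaying shear flow: the step must be bounded}
Take $\bu=\epsilon\exp(-4\pi^2\nu t)(\cos2\pi x_2,0)$ and $\un=\bm0$, with $\epsilon>0$ arbitrarily small. Every convection term vanishes, so $R=\bJ=\bm0$ and closeness holds with $\gamma=0$. With $(\alpha,\beta)=(2\nu,\nu)$, inequality \eqref{eq:garding} at $\bv=\be$ reduces to $\nu\|\be\|^2\ge0$.\footnote{One cannot require \eqref{eq:garding} for all small time-dependent $\bv$, since it forces $\|\bv(t)\|$ to be nonincreasing.} Yet
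\[
\frac{\enorm{\be}^2}{\|\be(0)\|_\V^2}=\frac1{4\pi^2}+\int_0^\tau\exp(-8\pi^2\nu t)\dd t .
\]
For $\nu=10^{-3}$ and $\tau=2$, the integral exceeds $1.8$, so \eqref{eq:rel} fails for every $C_{\rm rel}$. This integral is the same for every choice of norm on $\V$. As $\nu\to0$, the ratio tends to $\sigma^2$. The full version of Theorem~\ref{thm:main} in Appendix~\ref{app:main} allows every step with $\sigma<1$ when $\gamma$ is small, so its threshold on the step is the best one independent of $\nu$.

\subsection{Large amplitude: the approximation must be bounded}
Take $\bu=\bm0$ and $\un=s\bv$, where $\bv=(\cos2\pi x_2,\cos4\pi x_1)$. The curl of $(\bv\cdot\nabla)\bv$ is $-12\pi^2\cos4\pi x_1\cos2\pi x_2$, so $(\bv\cdot\nabla)\bv\ne\bm0$ in $\V'$. Thus $R=s\nu\Delta\bv-s^2(\bv\cdot\nabla)\bv$ has norm of order $s^2$ as $s\to\infty$, while $\|\be\|_\W$ has order $s$. Therefore $\sqrt{C_{\rm eff}}$ must grow linearly with the amplitude of $\un$, which is the rate given by $\gamma_3$.

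\section{Conclusion and Limitations}
The two-sided bound behind Spectral-Refiner follows from an identity for the heat operator and a bound on the size of the convection. We proved it with the two qualifications that Section~\ref{sec:examples} shows to be necessary. At high Reynolds number, the condition $\gamma\le1/(5\mu)\approx\nu/5$ is restrictive, and we do not claim that its dependence on $\nu$ is optimal. Like the original theorem, ours concerns the time-continuous residual, and does not account for sampling it at finitely many times or approximating $\partial_t\un$.

\appendix

\section{Notations}
\begin{center}
\begin{tabular}{cl}
\toprule
\textbf{Notation} & \textbf{Meaning}\\
\midrule
$(\cdot,\cdot)$, $\langle\cdot,\cdot\rangle$ & inner product of $\HH$, and the $\V'$--$\V$ pairing that extends it\\
$\|\cdot\|_*$ & norm of $L^2(\T;\V')$\\
$\enorm{\cdot}$ & norm of $L^\infty(\T;\HH)\cap L^2(\T;\V)$\\
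$\|\cdot\|_\W$ & norm of $L^2(\T;\V)\cap H^1(\T;\V')$\\
$|\cdot|$ & Euclidean norm of a vector, Frobenius norm of a matrix\\
$\bm y\otimes\bm z$, $\nabla\bv$ & matrices with entries $y_iz_j$ and $\partial_jv_i$\\
$\sigma^2$, $\mu^2$ & $\tau+1/(4\pi^2)$ and $\nu^{-1}+\nu^{-2}$\\
\bottomrule
\end{tabular}
\end{center}

\section{Detailed Literature Review}\label{app:literature}

\paragraph{Residual bounds for NSE.}
\citet[Lemmas~E.2--E.6]{cao} use skew-symmetry, Poincar\'e's inequality, trilinear estimates, energy stability, and a linearization, together with \eqref{eq:garding}. \citet[Proposition~2.10]{lemoine} treat approximations that have exact initial data and are bounded in $\W$, with Dirichlet conditions. They use a trilinear estimate from Hardy--BMO duality, skew-symmetry, and Gr\"onwall's lemma. \citet[Theorem~3.4]{deryck} give a stability bound for residuals measured in $L^2$. Our proof of Theorem~\ref{thm:main} keeps Poincar\'e's and H\"older's inequalities. It needs Ladyzhenskaya's inequality only for $\gamma_2$ and $\gamma_3$. When $\bu$ is bounded and $\un$ is a trigonometric polynomial, as for a Fourier neural operator, one can use $\gamma_1=O(\sqrt\tau)$ and no Sobolev embedding enters.

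\paragraph{Parabolic identities.}
Identity \eqref{eq:square} and its proof are those of \citet[Theorem~2.1]{esv}. It is the quadratic case of the Br\'ezis--Ekeland--Nayroles principle, from which \citet{antil} derive error identities for the heat and Stokes equations. What we add is the use of \eqref{eq:tangent} to reach the coefficient in \eqref{eq:rel}. We claim no priority for Lemma~\ref{lem:heat} as a fact about the heat equation.

\paragraph{Perturbation arguments.}
Treating convection as a forcing term on a short interval is classical \citep{fujitakato}, and \citet{morosi} apply this viewpoint to approximate solutions. For scalar equations with a Lipschitz nonlinearity, \citet[Lemma~4.3]{verfurth} proves the equivalence of error and residual, and notes that absorption replaces Gr\"onwall's lemma under a smallness condition.

\section{Assumptions and Proofs}

\begin{assumption}[Standing assumptions]
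We have $\nu>0$, $\bm f\in L^2(\T;\V')$, and $\bu,\un\in\W$ satisfying \eqref{eq:nse}. We set $\|\bv\|_\V=\infty$ for $\bv\in\HH\setminus\V$.
\end{assumption}

Two standard facts are used without proof. The first is Poincar\'e's inequality $2\pi\|\bv\|\le\|\bv\|_\V$, immediate from Fourier series. The second is the chain rule \citep[Chapter~III, Lemma~1.2]{temam}: every $\bv\in\W$ belongs to $C([a,b];\HH)$, and
\begin{equation}\label{eq:chain}
\|\bv(t)\|^2-\|\bv(t')\|^2=2\int_{t'}^t\langle\partial_t\bv,\bv\rangle\dd s\qquad\text{for }t,t'\in[a,b].
\end{equation}
In particular, $\enorm{\bv}<\infty$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{lemma}[The heat operator]\label{lem:heat}
Every $\bv\in\W$ satisfies $\enorm{\bv}^2\le\sigma^2\|\bv(a)\|_\V^2+\mu^2\|L\bv\|_*^2$.
\end{lemma}

\begin{proof}
We may assume $\bv(a)\in\V$. Since $-\Delta:\V\to\V'$ is the Riesz isometry,
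\[
\|L\bv\|_{\V'}^2=\|\partial_t\bv\|_{\V'}^2+2\nu\langle\partial_t\bv,\bv\rangle+\nu^2\|\bv\|_\V^2 .
\]
Integrating and using \eqref{eq:chain} gives
\begin{equation}\label{eq:square}
\int_a^t\bigl(\|\partial_t\bv\|_{\V'}^2+\nu^2\|\bv\|_\V^2\bigr)\dd s
=\int_a^t\|L\bv\|_{\V'}^2\dd s+\nu\bigl(\|\bv(a)\|^2-\|\bv(t)\|^2\bigr).
\end{equation}
The left side is nonnegative, so $\|\bv(t)\|^2\le\frac1{4\pi^2}\|\bv(a)\|_\V^2+\nu^{-1}\|L\bv\|_*^2$ for all $t$. Next, $\|\bv(a)-\bv(b)\|^2\ge0$ gives
\begin{equation}\label{eq:tangent}
\begin{aligned}
\nu\bigl(\|\bv(a)\|^2-\|\bv(b)\|^2\bigr)
&\le2\nu\bigl(\bv(a)-\bv(b),\bv(a)\bigr)\\
&=-2\nu\int_a^b\langle\partial_t\bv,\bv(a)\rangle\dd s
\le\|\partial_t\bv\|_*^2+\nu^2\tau\|\bv(a)\|_\V^2 .
\end{aligned}
\end{equation}
Insert this in \eqref{eq:square} at $t=b$. The time derivatives cancel, leaving $\|\bv\|_{L^2(\T;\V)}^2\le\tau\|\bv(a)\|_\V^2+\nu^{-2}\|L\bv\|_*^2$. Add the two bounds.
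\end{proof}

\begin{lemma}[The convection term]\label{lem:conv}
The constants in \eqref{eq:choices} are admissible whenever finite, and $\gamma_2,\gamma_3<\infty$.
\end{lemma}

\begin{proof}
For $\bm y,\bm z,\bv\in\V$, integration by parts gives
\begin{equation}\label{eq:parts}
\langle(\bm z\cdot\nabla)\bm y,\bv\rangle=-\int_{\TT^2}(\bm y\otimes\bm z):\nabla\bv\dd\bm x .
\end{equation}
The matrix $\bu\otimes\bu-\un\otimes\un$ is the symmetric part of $(\bu+\un)\otimes\be$. Hence
\begin{equation}\label{eq:product}
\|\bJ\|_*\le\bigl\|\,|\bu+\un|\,|\be|\,\bigr\|_{L^2(Q)},
\end{equation}
which gives $\gamma_1$. For the other two constants we use the inequality of \citet{lady}, in the form
\begin{equation}\label{eq:lady}
\|\bv\|_{L^4(Q)}^2\le\|\bv\|_{L^\infty(\T;\HH)}\|\bv\|_{L^2(\T;\V)}\le\enorm{\bv}^2 .
\end{equation}
It shows that $\gamma_2$ and $\gamma_3$ are finite. H\"older's inequality bounds the right side of \eqref{eq:product} by $\gamma_2\|\be\|_{L^4(Q)}$, which gives $\gamma_2$. Since $\bu+\un=2\bu-\be$, this is in turn at most $2\|\bu\|_{L^4(Q)}\|\be\|_{L^4(Q)}+\|\be\|_{L^4(Q)}^2\le\gamma_3\enorm{\be}$.

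To check the constant in \eqref{eq:lady}, we recall its usual proof. On a circle of length one, a function is at most its mean plus half its total variation. So a smooth $\bv\in\V$ satisfies $|\bv(\bm x)|^2\le\int_0^1(|\bv|^2+|\bv||\partial_i\bv|)\dd x_i$ for $i=1,2$. Multiplying these two bounds and integrating,
\[
\|\bv\|_{L^4(\TT^2)}^4\le\|\bv\|^2\prod_{i=1}^2\bigl(\|\bv\|+\|\partial_i\bv\|\bigr)
\le\Bigl(\frac1{2\pi}+\frac1{\sqrt2}\Bigr)^2\|\bv\|^2\|\bv\|_\V^2\le\|\bv\|^2\|\bv\|_\V^2 .
\]
Extend this to $\V$ by density and integrate in time.
\end{proof}

\begin{restated}{\ref{thm:main} Part I}[Efficiency, full version]
For every admissible $\gamma$,
\[
\|R\|_*\le\bigl(1+\nu+\gamma\sqrt{2+1/\tau}\,\bigr)\|\be\|_\W .
\]
\end{restated}

\begin{proof}
By \eqref{eq:error}, $\|R\|_*\le\|L\be\|_*+\|\bJ\|_*\le(1+\nu)\|\be\|_\W+\gamma\enorm{\be}$. By \eqref{eq:chain}, $\|\be(t)\|^2\le\|\be(t')\|^2+\|\be\|_\W^2$, and averaging over $t'\in\T$ gives $\enorm{\be}^2\le(2+1/\tau)\|\be\|_\W^2$.
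\end{proof}

\begin{restated}{\ref{thm:main} Part II}[Reliability, full version]
If $\gamma$ is admissible and $\theta:=1-\mu\gamma>\sigma$, then
\[
\enorm{\be}^2\le\|\be(a)\|_\V^2+\frac{\mu^2}{\theta^2-\sigma^2}\,\|R\|_*^2 .
\]
In particular, \eqref{eq:rel} holds with $C_{\rm rel}=9\mu^2$ when $\gamma\le1/(5\mu)$ and $\tau\le1/2$.
\end{restated}

\begin{proof}
By Lemma~\ref{lem:heat} and \eqref{eq:error}, $\enorm{\be}\le\sigma\|\be(a)\|_\V+\mu\bigl(\|R\|_*+\gamma\enorm{\be}\bigr)$. Move the last term to the left and apply the Cauchy--Schwarz inequality in $\mathbb R^2$:
\begin{equation}\label{eq:final}
\theta\,\enorm{\be}\le\sigma\|\be(a)\|_\V+\mu\|R\|_*
\le\theta\Bigl(\|\be(a)\|_\V^2+\frac{\mu^2}{\theta^2-\sigma^2}\|R\|_*^2\Bigr)^{1/2}.
\end{equation}
In the particular case, $\theta^2-\sigma^2\ge\frac{16}{25}-\frac12-\frac1{4\pi^2}>\frac19$.
\end{proof}

\begin{remark}[Choice of norm and of solution class]\label{rem:norm}
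On $\V$ we have $\|\bv\|_\V^2\le\|\bv\|_{H^1}^2\le1.03\|\bv\|_\V^2$. If the conclusions are measured in the full $H^1$-norm and its dual, only the constant changes in Part~I. The first inequality of \eqref{eq:final} holds with $\sqrt{1.03}\,\sigma$ and $1.03\,\mu$ on its right side. Thus, for $\gamma\le1/(5\mu)$ and $\tau\le1/2$, estimate \eqref{eq:rel} keeps the coefficient $1$, with $C_{\rm rel}=11\mu^2$. Also, a weak solution known only to lie in $L^\infty(\T;\HH)\cap L^2(\T;\V)$ belongs to $\W$, by \eqref{eq:parts}, \eqref{eq:lady}, and the equation.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:more}}

\begin{proof}
Let $\bg\in L^2(\T;\V')$ satisfy $\langle\bg,\be\rangle\ge0$ almost everywhere, and put $\bh:=\partial_t\be+\bg$. Expanding $\|\bh-\nu\Delta\be\|_{\V'}^2$ as in \eqref{eq:square} gives
\begin{equation}\label{eq:square2}
\int_a^t\bigl(\|\bh\|_{\V'}^2+\nu^2\|\be\|_\V^2\bigr)\dd s
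\le\int_a^t\|L\be+\bg\|_{\V'}^2\dd s+\nu\bigl(\|\be(a)\|^2-\|\be(t)\|^2\bigr).
\end{equation}
The choice $\bg=\bJ$ proves (iii).

For (i) and (ii), take $\bg=(\un\cdot\nabla)\be$. Then $\langle\bg,\be\rangle=\frac12\int_{\TT^2}\un\cdot\nabla|\be|^2\dd\bm x=0$, which is the only use of skew-symmetry in this appendix. Since $\bJ-\bg=(\be\cdot\nabla)\bu$, \eqref{eq:parts} and \eqref{eq:lady} give $\|\bJ-\bg\|_*\le\kappa\enorm{\be}$. As $L\be+\bg=R-(\bJ-\bg)$, it follows that
\begin{equation}\label{eq:absorb}
\mu^2\|L\be+\bg\|_*^2\le2\mu^2\|R\|_*^2+\tfrac12\enorm{\be}^2\qquad\text{if }\kappa\le1/(2\mu).
\end{equation}

For (i), write $\partial_t\be=\bh-\bg$ in \eqref{eq:tangent}. Its right side becomes $\|\bh\|_*^2+\nu^2\tau\|\be(a)\|_\V^2+2\nu\sqrt\tau\,\|\bg\|_*\|\be(a)\|_\V$, where $\|\bg\|_*\le(\gamma+\kappa)\enorm{\be}$. The proof of Lemma~\ref{lem:heat}, with \eqref{eq:square2} in place of \eqref{eq:square}, now yields
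\[
\enorm{\be}^2\le\sigma^2\|\be(a)\|_\V^2+\mu^2\|L\be+\bg\|_*^2+\tfrac14\enorm{\be}\,\|\be(a)\|_\V .
\]
The last term is at most $\frac14\enorm{\be}^2+\frac1{16}\|\be(a)\|_\V^2$. By \eqref{eq:absorb}, $\enorm{\be}^2\le(4\sigma^2+\frac14)\|\be(a)\|_\V^2+8\mu^2\|R\|_*^2$, and $4\sigma^2+\frac14<0.7$ for $\tau\le1/12$.

For (ii), suppose first that $\kappa\le1/(2\mu)$. By \eqref{eq:square2}, $\enorm{\be}^2\le(1+\nu^{-1})\|\be(a)\|^2+\mu^2\|L\be+\bg\|_*^2$, so \eqref{eq:absorb} gives
\[
\enorm{\be}^2\le2(1+\nu^{-1})\|\be(a)\|^2+4\mu^2\|R\|_*^2 .
\]
In general, cut $\T$ into at most $1+(2\mu\kappa)^4$ intervals, on each of which the space-time $L^4$-norm of $\bu$ is at most $1/(2\mu)$. Apply the last estimate to them in order, bounding the initial error of each by $\enorm{\be}$ on its predecessor, and sum.
\end{proof}

\end{document}
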